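# THE WORST CASE OF THE EXCHANGE METHOD FOR SEMI-INFINITE PROGRAMS WITH POLYNOMIAL CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The exchange method treats a semi-infinite program by repeatedly solving a finite subprogram and adding a nearly most violated constraint. Suppose that the constraint function is a polynomial of degree $m$ in an index $t\in T\subset\mathbb R^\ell$, bounded by a weight $w(t)$, minus an arbitrary function of $t$. We prove that at most $(Cm/\sqrt\varepsilon)^\ell$ iterates violate the constraints by more than $\varepsilon w$, where $C$ is an absolute constant. The bound does not depend on the number of variables, the index set, the weight or the right-hand side, and no constraint qualification is assumed. For $m\ge2$ and small $\varepsilon$ it is sharp up to the value of $C$, if ties may be broken arbitrarily. The same bound is proved for the first algorithm of Remez, including approximation between bounds that touch.

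## 1. INTRODUCTION

A semi-infinite program is usually solved through its finite subprograms. One solves a subprogram, finds a constraint that its solution violates most, adds that constraint, and repeats. This *exchange method*, in which no constraint is discarded, is the first algorithm of Remez in Chebyshev approximation [8]. It also underlies the methods of Kelley [15] and of Blankenship and Falk [3]. A survey is given in [14].

Ben-Tal, Kerzner and Zlobec [2] studied convex semi-infinite programs without a constraint qualification. They showed that non-binding constraints can decide optimality, and their conditions divide each such constraint by its slack. In their example from constrained Chebyshev approximation, no finite subprogram has the correct optimal value. This raises a quantitative question. How many constraints must be examined to reach accuracy $\varepsilon$, when the slack may vanish in an arbitrary way?

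The purpose of this paper is to answer the question for constraints that are polynomial in the index. For degree $m$ and $\ell$ index variables, the exchange method needs at most $(Cm/\sqrt\varepsilon)^\ell$ steps per family of constraints. Here accuracy is measured against any weight that bounds the polynomials.

The earlier a priori bounds known to us use a Lipschitz constant $\Lambda$ and a diameter $D$. They have the form $(1+\Lambda D/\varepsilon)^n$ or $(1+\Lambda D/\varepsilon)^\ell$, where $n$ is the number of variables; see [18], [22]. After division by a vanishing slack there may be no such $\Lambda$. Faster rates, for the exchange method [12] and for grids [21], rest on smoothness and regularity assumptions. A convex body in $\mathbb R^n$ can be approximated with $O(\varepsilon^{-(n-1)/2})$ half-spaces [7], [10], [19], and adaptive schemes attain this order [17]. For a body of polynomials, however, that exponent grows with $m$. Our proof borrows from these works the idea of packing pairs consisting of a point and a functional. It replaces volume, which is unavailable on an arbitrary index set, by the trace of a projection.

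The upper bound is proved in Section 2. Section 3 takes the slack as the weight and obtains feasible approximate solutions and Lagrange multipliers for convex programs. Lower bounds are given in Section 4, and Chebyshev approximation is treated in Section 5. We count steps only; the cost of finding a violated constraint is not estimated.

## 2. COUNTING THEOREMS

Throughout, $m,\ell\ge1$ are integers, $0<\varepsilon\le1$, and $\mathcal P_m$ is the space of real polynomials on $\mathbb R^\ell$ of degree at most $m$. The letter $C$ denotes an absolute constant, not necessarily the same in different statements.

Consider the program

$$
\text{(P)}\qquad \operatorname{Min} f^0(x)\quad\text{s.t.}\quad f^k(x,t)\le0\ \text{ for all } t\in T_k,\ k=1,\dots,r,\qquad x\in\Omega,
$$

where $\Omega\subset\mathbb R^n$ and $T_k\subset\mathbb R^\ell$ are arbitrary sets. We always assume that

$$
f^k(x,t)=g^k(x,t)-h^k(t),\qquad g^k(x,\cdot)\in\mathcal P_m\ \text{ for every } x\in\Omega, \tag{1}
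$$

with arbitrary real functions $h^k$. Given weights $w_k:T_k\to(0,\infty)$, the *violation* at $x$ is

$$
v(x)=\sup\{f^k(x,t)/w_k(t):\ t\in T_k,\ k=1,\dots,r\}.
$$

**Definition 1.** An *$\varepsilon$-run* of length $L$ consists of points $x_1,\dots,x_L\in\Omega$ and constraints $(k_i,t_i)$, $t_i\in T_{k_i}$, such that for every $i$

(i) $f^{k_j}(x_i,t_j)\le0$ for all $j<i$;

(ii) $\varepsilon<v(x_i)<\infty$ and $f^{k_i}(x_i,t_i)\ge0.9\,v(x_i)\,w_{k_i}(t_i)$.

In the exchange method, $x_i$ minimizes $f^0$ over $\Omega$ subject to (i). The iterates with $v(x_i)>\varepsilon$ then form an $\varepsilon$-run. The factor $0.9$ allows for suprema that are not attained.

**THEOREM 1.** *Suppose that $|g^k(x,t)|\le w_k(t)$ for all $x\in\Omega$, $t\in T_k$ and all $k$. Then every $\varepsilon$-run has length at most $r\,(Cm/\sqrt\varepsilon)^\ell$.*

Neither convexity nor continuity is needed here. The result follows from a statement about finitely many points.

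**THEOREM 2.** *For $i=1,\dots,L$ let $t_i\in\mathbb R^\ell$, $p_i\in\mathcal P_m$, $h_i\in\mathbb R$ and $w_i>0$. Put $v_i=(p_i(t_i)-h_i)/w_i$. Suppose that*

(A) $|p_i(t_j)|\le w_j$ *for all $i,j$;*

(B) $p_i(t_j)\le h_j$ *for all $j<i$;*

(C) $v_i\ge\varepsilon$ *and* $p_i(t_j)-h_j\le\frac54v_iw_j$ *for all $i,j$.*

*Then $L\le(Cm/\sqrt\varepsilon)^\ell$.*

To obtain Theorem 1, fix $k$ and keep the steps with $k_i=k$. Theorem 2 applies to them with $p_i=g^k(x_i,\cdot)$, $h_i=h^k(t_i)$, the weights $w_k(t_i)$, and $0.9\varepsilon$ in place of $\varepsilon$.

The proof of Theorem 2 uses four lemmas. In them $S$ is a nonempty finite set, and $U|_J$ denotes the restriction of a subspace $U\subset\mathbb R^S$ to $J\subset S$. The first lemma is a standard growth estimate for Hilbert functions.

**Lemma 1.** *Let $\tau_1,\dots,\tau_a$ be real functions on $S$ and let $U\subset\mathbb R^S$ be a subspace. Let $U_R$ be the span of the products $\tau^\alpha u$ with $u\in U$ and $|\alpha|\le R$. Then*

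$$
\dim U_{R'}\le(R'/R)^a\dim U_R\qquad(1\le R\le R').
$$

*Proof.* Fix a basis $(u_e)$ of $U$. Order the pairs $(\alpha,e)$ by $|\alpha|$, then lexicographically by $\alpha$, then by $e$. Call $(\alpha,e)$ *standard* if $\tau^\alpha u_e$ is not a linear combination of earlier products. The order is compatible with multiplication by monomials. Hence lowering an exponent of a standard pair gives a standard pair.

Let $\Delta_R$ be the set of standard pairs with $|\alpha|\le R$, so that $|\Delta_R|=\dim U_R$. Give each element of $\Delta_R$ the extra exponent $\alpha_0=R-|\alpha|$. Lowering any positive exponent $\alpha_i$, $0\le i\le a$, by one gives an element of $\Delta_{R-1}$. Counting this operation with multiplicity $\alpha_i$ yields

$$
R\,|\Delta_R|\le\sum_{(\beta,e)\in\Delta_{R-1}}\ \sum_{i=0}^a(\beta_i+1)=(R+a)\,|\Delta_{R-1}|.
$$

Thus $\dim U_R/\binom{R+a}{a}$ is nonincreasing. Finally, $\binom{R'+a}{a}\le(R'/R)^a\binom{R+a}{a}$. ∎

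For $\mu\in[0,\infty)^S$, let $\Pi_U(\mu)$ be the matrix of the orthogonal projection of $\mathbb R^S$ onto $\sqrt\mu\,U$. Its trace is the dimension of the restriction of $U$ to the support of $\mu$. The case $U=\mathbb R^S$ of the next lemma is a form of the scaling theorem of Barthe [1] and Forster [13].

**Lemma 2.** *Let $U,V\subset\mathbb R^S$ be subspaces with $\dim U|_J<\kappa\dim V|_J$ for every nonempty $J\subset S$. Then there is $\mu\in(0,\infty)^S$ such that*

$$
\Pi_U(\mu)_{jj}<\kappa\,\Pi_V(\mu)_{jj}\qquad\text{for all } j\in S.
$$

*Proof.* Let $\mu$ range over the standard simplex of $\mathbb R^S$. We first show that $\mu_j\Pi_U(\mu)_{jj}$ is continuous. This is clear where $\mu_j=0$, since diagonal entries of a projection lie in $[0,1]$.

Let $\mu^\nu\to\mu$, where $\mu$ has support $J\ni j$, and let $\Pi$ be a limit point of $\Pi_U(\mu^\nu)$. Then $\Pi$ is an orthogonal projection whose range contains $\sqrt\mu\,U$. Each $y$ in this range is a limit of vectors $\sqrt{\mu^\nu}u^\nu$ with $u^\nu\in U$. Since $U|_J$ is closed, $y|_J\in(\sqrt\mu\,U)|_J$. The range of $\Pi$ is therefore the orthogonal sum of $\sqrt\mu\,U$ and a space of vectors vanishing on $J$. Hence $\Pi_{jj}=\Pi_U(\mu)_{jj}$, which proves continuity.

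It follows that the functions

$$
\gamma_j(\mu)=\max\{0,\ \mu_j(\kappa\,\Pi_V(\mu)_{jj}-\Pi_U(\mu)_{jj})\}
$$

are continuous. Comparing traces shows that at every $\mu$ some $\gamma_j$ is positive. Also $\gamma_j(\mu)=0$ when $\mu_j=0$. So every $\mu$ belongs, for some $j$ in its support, to the closed set $K_j=\{\gamma_j=\max_i\gamma_i\}$. By the Knaster–Kuratowski–Mazurkiewicz lemma [16], closed sets with this covering property have a common point. At that point all the $\gamma_j$ are positive. ∎

Lemma 2 lets us replace an arbitrary weight by an algebraic one. Bounding a polynomial by a quotient of Christoffel functions, as below, is an idea used by Bos and Vianello [6].

**Lemma 3.** *Let $t_j\in\mathbb R^\ell$ and $w_j>0$ for $j\in S$. There are $A\in\mathcal P_{2(\ell+1)m}$ and $B\in\mathcal P_{2\ell m}$, positive at every $t_j$, such that $\omega_j=\sqrt{A(t_j)/B(t_j)}$ has the following properties:*

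(i) $\omega_j\le2w_j$ *for all $j$;*

(ii) *if $p\in\mathcal P_m$ and $|p(t_j)|\le w_j$ for all $j$, then $|p(t_j)|\le\omega_j$ for all $j$.*

*Proof.* Regard polynomials as functions on $S$ through $j\mapsto t_j$. Put $U=\mathcal P_{(\ell+1)m}/w$ and $V=\mathcal P_{\ell m}$. For nonempty $J$, Lemma 1 gives

$$
\dim U|_J\le(1+1/\ell)^\ell\dim V|_J<4\dim V|_J.
$$

Take $\mu$ from Lemma 2 with $\kappa=4$. Choose $a_e\in\mathcal P_{(\ell+1)m}$ and $b_e\in\mathcal P_{\ell m}$ such that $(\sqrt\mu\,a_e/w)$ and $(\sqrt\mu\,b_e)$ are orthonormal bases of $\sqrt\mu\,U$ and $\sqrt\mu\,V$. Put $A=\sum a_e^2$ and $B=\sum b_e^2$. Both are positive at each $t_j$, because constants are polynomials. We have

$$
\Pi_U(\mu)_{jj}=\mu_jA(t_j)/w_j^2,\qquad\Pi_V(\mu)_{jj}=\mu_jB(t_j),
$$

and (i) follows.

For (ii), fix $j$ and put $b=B(t_j)^{-1/2}\sum_e b_e(t_j)b_e$. Then $\sqrt\mu\,b$ is a unit vector and $b(t_j)^2=B(t_j)$. The vector $y=\sqrt\mu\,pb/w$ lies in $\sqrt\mu\,U$ and has norm at most $1$. Thus $y_j^2\le\Pi_U(\mu)_{jj}$, which says that $p(t_j)^2B(t_j)\le A(t_j)$. ∎

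The last lemma is the main step.

**Lemma 4.** *Let $\omega$ be as in Lemma 3, let $J\subset S$ and let $0<\eta\le4$. For $i\in J$ let $p_i\in\mathcal P_m$, and put $q_i(j)=p_i(t_j)/\omega_j$. Suppose that $|q_i(j)|\le1$ for all $i,j\in J$, and that*

$$
q_i(i)-q_i(j)+q_j(j)-q_j(i)\ge\eta\qquad\text{for all distinct } i,j\in J. \tag{2}
$$

*Then $|J|\le(Cm/\sqrt\eta)^\ell$.*

*Proof.* Assume $J\neq\emptyset$. The proof has three parts: (i) a chain of function spaces, (ii) a choice of projections onto them, and (iii) a trace estimate.

(i) For an integer $u\ge1$, let $W_u\subset\mathbb R^J$ be the span of the functions $p/\omega^e$ with $p\in\mathcal P_{um}$ and $0\le e\le u$. Then $W_u\subset W_{u+1}$ and $q_iW_u\subset W_{u+1}$. Put

$$
b=\lceil4/\sqrt\eta\,\rceil\ge2,\qquad a=(\ell+1)b,\qquad c=a+b.
$$

Apply Lemma 1 first to the $\ell$ coordinates of $t$ and then to the function $1/\omega$. For every $I\subset J$ this gives

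$$
\dim W_c|_I\le(c/a)^{\ell+1}\dim W_a|_I\le3\dim W_a|_I. \tag{3}
$$

Write $D_u=\dim\mathcal P_{um}$ and $\gamma=2(\ell+1)<c$. Consider the polynomials in $(t,z)$ of degree at most $cm$ in $t$ and at most $c$ in $z$. Evaluation at the points $(t_j,\omega_j)$ maps them onto $\omega^cW_c$. The kernel contains all multiples of $B(t)z^2-A(t)$ by polynomials of degree at most $(c-\gamma)m$ in $t$ and at most $c-2$ in $z$. Moreover,

$$
D_{c-\gamma}\ge(1-\gamma/c)^\ell D_c\ge(1-\gamma\ell/c)D_c.
$$

Therefore

$$
\dim W_c\le(c+1)D_c-(c-1)D_{c-\gamma}\le(2+\gamma\ell)D_c\le6\ell^2D_c. \tag{4}
$$

(ii) Choose a nonempty $I\subset J$ minimizing $\dim W_c|_I/|I|$. Denote the minimum by $\theta$, and put $d=\dim W_c|_I=\theta|I|>0$.

For every $\kappa>1/\theta$, Lemma 2 applies on $I$ to $U=\mathbb R^I$ and $V=W_c|_I$. It gives $\mu$ for which all diagonal entries of $\Pi_V(\mu)$ exceed $1/\kappa$. These entries have mean $\theta$. So, if $\kappa$ is close enough to $1/\theta$, none exceeds $2\theta$.

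Fix such a $\mu$, and let $\Pi_u$ be the orthogonal projection of $\mathbb R^I$ onto $\sqrt\mu\,W_u|_I$. Form the de la Vallée Poussin mean

$$
M=\frac1b\sum_{u=a}^{c-1}\Pi_u.
$$

It is symmetric, equals the identity on the range of $\Pi_a$, and satisfies $0\le M_{ii}\le(\Pi_c)_{ii}\le2\theta$. By (3),

$$
\sum_{i,j}M_{ij}^2=\operatorname{tr}M^2\ge\operatorname{tr}\Pi_a\ge\frac d3,\qquad\sum_iM_{ii}^2\le2\theta d. \tag{5}
$$

(iii) Put $E_a=\Pi_a$, $E_u=\Pi_u-\Pi_{u-1}$ for $a<u\le c$, and $E_{c+1}=\mathrm{Id}-\Pi_c$. These are mutually orthogonal projections with sum $\mathrm{Id}$. We have $M=\sum\lambda_uE_u$, where $\lambda_u=(c-u)/b$ for $u\le c$ and $\lambda_{c+1}=0$.

Fix $i\in I$, and let $Q$ be the diagonal matrix with entries $q_i(j)$, $j\in I$. Then $\|Q\|\le1$, and $Q$ maps the range of $\Pi_u$ into that of $\Pi_{u+1}$. Since $Q$ is symmetric, $E_uQE_{u'}=0$ whenever $|u-u'|\ge2$. With $Z=\sum_{u=a}^c(-1)^uE_u$ we obtain

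$$
R:=M^2Q-2MQM+QM^2=\sum_{u,u'}(\lambda_u-\lambda_{u'})^2E_uQE_{u'}=\frac{\Pi_cQ\Pi_c-ZQZ}{2b^2}.
$$

Thus $\|R\|\le b^{-2}$ and $R=\Pi_cR\,\Pi_c$. In particular,

$$
2\sum_jM_{ij}^2\,(q_i(i)-q_i(j))=R_{ii}\le b^{-2}(\Pi_c)_{ii}.
$$

Add these inequalities over $i\in I$. The symmetry of $M$ and (2) give

$$
\eta\sum_{i\ne j}M_{ij}^2\le d/b^2.
$$

Together with (5), this yields $\frac13\le2\theta+\frac1{16}$, so $\theta>\frac18$. By the choice of $I$, $\theta\le\dim W_c/|J|$. Now use (4), together with $c\le3\ell b$ and $b\le6/\sqrt\eta$:

$$
|J|\le48\ell^2\binom{cm+\ell}{\ell}\le48\ell^2\Big(\frac{3(cm+\ell)}{\ell}\Big)^\ell\le48\ell^2\Big(\frac{72m}{\sqrt\eta}\Big)^\ell.
$$

The factor $48\ell^2$ is at most $48^\ell$. ∎

*Proof of Theorem 2.* Take $\omega$ from Lemma 3 with $S=\{1,\dots,L\}$. Put

$$
q_i(j)=\frac{p_i(t_j)}{\omega_j},\qquad G_{ij}=\frac{p_i(t_j)-h_j}{\omega_j},\qquad y_j=\frac{w_j}{\omega_j}.
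$$

Then $y_j\ge\frac12$ and $G_{ii}=v_iy_i$. By (A), $|q_i(j)|\le1$. For $i<L$, (B) gives $h_i\ge p_L(t_i)\ge-\omega_i$, so $G_{ii}\le2$.

Let $\rho=1.1$. Partition $\{1,\dots,L-1\}$ into the classes

$$
J_{\alpha\beta}=\{i<L:\ \rho^\alpha\le v_i/\varepsilon<\rho^{\alpha+1},\ \ \rho^\beta\le2y_i<\rho^{\beta+1}\},\qquad\alpha,\beta=0,1,2,\dots
$$

Fix a nonempty class and put $\xi=\varepsilon\rho^{\alpha+\beta}/2$. Then $\xi\le G_{ii}\le2$ throughout the class. For $j<i$ in the class, (B) gives $G_{ij}\le0$, and (C) gives $G_{ji}\le\frac54v_jy_i\le\frac54\rho^2\xi$. The numbers $h_i$ and $h_j$ cancel in the following sum:

$$
q_i(i)-q_i(j)+q_j(j)-q_j(i)=G_{ii}-G_{ij}+G_{jj}-G_{ji}\ge\big(2-\tfrac54\rho^2\big)\xi\ge\xi/3.
$$

Lemma 4 now gives

$$
|J_{\alpha\beta}|\le\big(Cm\sqrt{6/\varepsilon}\,\big)^\ell\rho^{-(\alpha+\beta)/2}.
$$

Summation over $\alpha$ and $\beta$ completes the proof. ∎

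**Remark 1.** Condition (A) cannot be omitted. Take any number of distinct points $t_i\in[0,1]$, with $h_i=0$ and $w_i=1$. For large $K$, the polynomials $p_i(t)=1-K(t-t_i)^2$ satisfy (B) and (C).

## 3. CONVEX PROGRAMS WITHOUT A CONSTRAINT QUALIFICATION

In a degenerate program, a point with a small violation may be far from the feasible set $F$. Measuring the violation against a slack removes this difficulty.

In this section $\Omega$ is convex and the functions $f^k(\cdot,t)$ are convex on $\mathbb R^n$. No bound on $g^k$ is assumed.

**Definition 2.** Let $\sigma\ge1$. A point $x^0\in F$ is a *$\sigma$-center* if $x^0-(x-x^0)/\sigma\in F$ for every $x\in F$.

If $F$ is bounded, each point of its relative interior is a $\sigma$-center for some $\sigma$. If $F$ is compact and nonempty, its centroid, taken in its affine hull, is an $n$-center [5]. A center of symmetry is a $1$-center.

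Fix a $\sigma$-center $x^0$ and denote its slack by $s_k(t)=-f^k(x^0,t)\ge0$. Define the convex set

$$
\Omega^0=\{x\in\Omega:\ \text{for some } M\ge0,\ \ f^k(x,t)\le Ms_k(t)\ \text{ for all } k \text{ and all } t\in T_k\}.
$$

It contains $F$, and its points satisfy every constraint that is binding at $x^0$. For affine constraints, $\Omega^0=\Omega\cap\operatorname{aff}F$, and the defining inequalities are, up to scaling, the conditions on directions in [2, Corollary 3]. If $x^0$ is a Slater point, the $T_k$ are compact and the $h^k$ are continuous, then $\Omega^0=\Omega$.

**THEOREM 3.** *Consider (P) with $\Omega^0$ in place of $\Omega$, with only the constraints that are non-binding at $x^0$, and with the weights $w_k=s_k$. Then every $\varepsilon$-run has length at most*

$$
r\,\big(Cm\sqrt{\sigma/\varepsilon}\,\big)^\ell. \tag{6}
$$

*If $x\in\Omega^0$ and $v(x)\le\varepsilon$, then $y=(x+\varepsilon x^0)/(1+\varepsilon)$ belongs to $F$. If, moreover, $f^0$ is convex, (P) has a finite value $f^*$, and $f^0(x)\le f^*$, then*

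$$
f^0(y)-f^*\le\varepsilon\,(f^0(x^0)-f^*).
$$

The condition $f^0(x)\le f^*$ holds for every iterate of the exchange method. Thus the method yields a feasible, nearly optimal point within the number of steps (6).

*Proof.* Let $x\in\Omega^0$ and $V\ge\max\{0,v(x)\}$. By convexity,

$$
(x+Vx^0)/(1+V)\in F. \tag{7}
$$

The assertions about $y$ follow from (7) and the convexity of $f^0$.

Now let $x_i$ belong to an $\varepsilon$-run, and put $V=v(x_i)$ and $\tau=\sigma(1+V)$. By (7) and Definition 2, the point $z=x^0-(x_i-x^0)/\tau$ is feasible. Since $x^0=(x_i+\tau z)/(1+\tau)$, convexity gives $f^k(x_i,t)\ge-(1+\tau)s_k(t)$. Hence

$$
-\sigma(1+V)s_k\le g^k(x_i,\cdot)-g^k(x^0,\cdot)\le(1+V)s_k\quad\text{on } T_k.
$$

Fix $k$ and keep the steps with $k_i=k$. Define

$$
p_i=\min\Big\{1,\frac2{1+v(x_i)}\Big\}\big(g^k(x_i,\cdot)-g^k(x^0,\cdot)\big),\qquad h_i=s_k(t_i),\qquad w_i=2\sigma s_k(t_i).
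$$

Condition (A) of Theorem 2 has just been proved. Condition (B) follows from Definition 1(i) and $s_k\ge0$.

If $V\le1$, the ratio $(p_i-s_k)/s_k$ is at most $V$ at all non-binding indices, and at least $0.9V$ at $t_i$. If $V>1$, the ratio is at most $1$, and at $t_i$ it is at least

$$
\frac{2(1+0.9V)}{1+V}-1\ge0.8.
$$

So (C) holds with $0.4\varepsilon/\sigma$ in place of $\varepsilon$, and Theorem 2 gives (6). ∎

A run need not minimize anything. One finite set of constraints therefore serves for all objective functions.

**Corollary 1.** *There is a set $X$ of constraints, non-binding at $x^0$ and of cardinality at most (6), such that*

$$
F\subset\{x\in\Omega^0:\ f^k(x,t)\le0\text{ for all }(k,t)\in X\}\subset x^0+(1+\varepsilon)(F-x^0).
$$

*For every convex $f^0$ for which (P) has a finite value $f^*$, there are multipliers $\lambda_{k,t}\ge0$ such that*

$$
f^0(x)+\sum_{(k,t)\in X}\lambda_{k,t}f^k(x,t)\ge f^*-\varepsilon\,(f^0(x^0)-f^*)\qquad\text{for all } x\in\Omega^0.
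$$

*Proof.* Let $X$ consist of the constraints of a longest $\varepsilon$-run in Theorem 3. Every $x\in\Omega^0$ satisfying them has $v(x)\le\varepsilon$, for otherwise the run could be extended. The inclusion follows from (7). For such $x$, convexity also gives $(1+\varepsilon)f^*\le f^0(x)+\varepsilon f^0(x^0)$. The finitely many constraints in $X$ hold strictly at $x^0\in\Omega^0$, so ordinary Lagrange duality supplies the multipliers. ∎

The set $\Omega^0$ can be dispensed with at the cost of an arbitrarily small further error, on which the number of constraints does not depend.

**Corollary 2.** *Let $\Omega$ be closed and let $F$ be nonempty and bounded. For every $\delta>0$ there are $x^0\in F$ and at most $r(Cm\sqrt{n/\varepsilon})^\ell$ constraints of (P), all of whose solutions in $\Omega$ lie within distance $\delta$ of $x^0+(1+\varepsilon)(F-x^0)$.*

*Proof.* The set $\{x\in\Omega:\operatorname{dist}(x,F)=\delta/3\}$ is compact. Hence there are $\gamma>0$ and finitely many constraints such that each point of this set violates one of them by more than $\gamma$. Let $F'$ be the set of $x\in\Omega$ satisfying $f^k(x,t)-\gamma\le0$ for these constraints. It is closed and convex and contains $F$. It therefore lies within $\delta/3$ of $F$.

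Let $x'$ be the centroid of $F'$. The relaxed constraints hold strictly on $F$, and hence also at the relative interior point $x'$. They are finite in number, so $\Omega^0=\Omega$ for the relaxed program. Apply Corollary 1 to that program with $\sigma=n$. The corresponding constraints of (P) confine $x$ to $x'+(1+\varepsilon)(F'-x')$. Take for $x^0$ the point of $F$ nearest to $x'$. The resulting error is at most $(1+2\varepsilon)\delta/3\le\delta$. ∎

**Remark 2.** With $m=1$, $r=2$ and $\sigma=1$, Corollary 1 recovers the centrally symmetric case of the theorem of Naszódi, Nazarov and Ryabogin [19], in dimension $\ell+1$. For the constraints $\pm p(t)\le1$ on a bounded set it gives a norming set for $\mathcal P_m$, with constant $1+\varepsilon$ and at most $(Cm/\sqrt\varepsilon)^\ell$ points. For such sets see [4], where general compact sets are treated with a logarithmic loss, and [9], where convex bodies are treated.

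## 4. LOWER BOUNDS

We use a familiar radial peak polynomial.

**Lemma 5.** *Let $m\ge2$ and $0<\gamma\le\frac12$. There are a finite set $Z\subset\mathbb R^\ell$ with $|Z|\ge(m/(9\sqrt\gamma))^\ell$ and polynomials $\psi_z\in\mathcal P_m$, $z\in Z$, such that*

$$
\psi_z(z)=0,\qquad\gamma\le\psi_z\le\tfrac32\ \text{ on } Z\setminus\{z\}.
$$

*Proof.* Let $N=2\lfloor m/2\rfloor+1$, so that $N\ge\max\{m,3\}$. For $|t|=\sin\phi$, $0\le\phi\le\pi/2$, put

$$
D(t)=\frac{\sin N\phi}{N\sin\phi}=\frac1N\sum_{|j|\le(N-1)/2}\cos2j\phi.
$$

This is a polynomial in $t$ of degree $N-1\le m$, and $D(0)=1$. If $N\phi\ge\pi$, then $|D|\le\frac12$. If $N\phi\le\pi$, the inequality $\cos y\le1-2y^2/\pi^2$ for $|y|\le\pi$ gives

$$
0\le D(t)\le1-\frac{2(N^2-1)}{3\pi^2}\phi^2\le1-\frac{m^2|t|^2}{17}.
$$

Let $Z$ be a maximal subset of the ball of radius $\frac12$ with mutual distances at least $\sqrt{17\gamma}/m$. Comparison of volumes gives the bound on $|Z|$. Put $\psi_z(t)=1-D(t-z)$. ∎

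Part (i) of the next theorem exploits ties, as does the classical example for Kelley's method [20, Section 3.3.2]. Part (ii) has no ties. For fixed $\ell$ it has the same order $(m/\sqrt\varepsilon)^\ell$, once $m$ exceeds a suitable multiple of $\log(1/\varepsilon)$.

**THEOREM 4.** *Let $m\ge2$ and $0<\varepsilon\le\frac1{16}$. Among the linear programs satisfying the hypothesis of Theorem 1 with $r=1$ and weight $1$, there are the following.*

(i) *A program on which some choice of minimizers produces at least $(m/(26\sqrt\varepsilon))^\ell$ iterates with violation greater than $\varepsilon$.*

(ii) *A program on which the minimizers and the added constraints are uniquely determined, and the number of such iterates is at least*

$$
\min\Big\{\Big\lfloor\Big(\frac m{102\,\ell\sqrt\varepsilon}\Big)^\ell\Big\rfloor,\ 2^{\lfloor m/6\rfloor}-1\Big\}.
$$

*Proof.* Lemma 5 is used throughout with $\gamma=8\varepsilon$.

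(i) Let the index set be $Z$ and let $\Omega$ be the standard simplex of $\mathbb R^Z$. Put $f^0=0$, $g(x,t)=-\frac12\sum_zx_z\psi_z(t)$ and $h=-2\varepsilon$. The vertex $e_z$ violates the constraint at $z$ by $2\varepsilon$ and satisfies all others. The method may therefore visit every vertex.

(ii) Put $\Lambda=(m/(102\ell\sqrt\varepsilon))^\ell$. We may assume $\Lambda\ge1$ and $m\ge6$. Let

$$
K=\min\{\lfloor\log_2\Lambda\rfloor+1,\ \lfloor m/6\rfloor\}.
$$

We construct a program with $2^K-1$ forced steps.

Consider matrices $G$ with rows $i=1,\dots,2^K$ and columns $s=1,\dots,2^K-1$. The pattern below is that of a binary indexed tree [11]. The *level* of $s$ is the exponent of $2$ in $s$. For each row $i$ and each level $\nu<K$, exactly one column $s=s(i,\nu)$ of level $\nu$ satisfies $s-2^\nu<i\le s+2^\nu$. For this column we require

$$
G_{is}=\varepsilon\ \text{ if } i<s,\qquad G_{is}=2\varepsilon\ \text{ if } i=s,\qquad G_{is}=0\ \text{ if } i>s. \tag{8}
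$$

All other entries are required to lie in $(-1,0)$.

Let $F_j$ be the set of $x$ in the standard simplex with $\sum_ix_iG_{is}\le0$ for all $s\le j$. It contains the vertex $e_{j+1}$. We claim that no other point of $F_j$ is supported on $\{1,\dots,j+1\}$.

Write $j=2^{\nu_1}+2^{\nu_2}+\cdots$ with $\nu_1>\nu_2>\cdots$, and let $0=s_0<s_1<\cdots$ be the partial sums. By (8), column $s_a$ is positive in the rows $s_{a-1}<i\le s_a$ and zero in the rows $s_a<i\le j+1$. The columns $s_1,s_2,\dots$, taken in turn, force $x_1=\dots=x_j=0$. This proves the claim.

Consequently there is $\beta\in(0,1]$ such that, for every $j$, each vertex of $F_j$ other than $e_{j+1}$ has $\sum_{i>j+1}x_i\ge\beta$. The objective $\sum_i(2/\beta)^ix_i$ then has $e_{j+1}$ as its unique minimizer on $F_j$. If $j+1<2^K$, this point violates column $j+1$ by $2\varepsilon$ and every other column by at most $\varepsilon$. The method must therefore add the columns $1,\dots,2^K-1$ in order.

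It remains to realize such a matrix as $G_{is}=p_i(t_s)$ with $p_i\in\mathcal P_m$. For $\nu<K$ put

$$
m_\nu=2+\lfloor2^{-\nu/\ell}m/(4\ell)\rfloor.
$$

Since $\sum_\nu2^{-\nu/\ell}\le2\ell$, we have $\sum_\nu(m_\nu+1)\le3K+m/2\le m$. Lemma 5, in degree $m_\nu$, gives a set $Z_\nu$ with at least $2^{-\nu}\Lambda\ge2^{K-1-\nu}$ points. Assign distinct points $z_s\in Z_\nu$ to the $2^{K-1-\nu}$ columns of level $\nu$. With $s=s(i,\nu)$ and $G_{is}$ as in (8), the polynomial

$$
\varphi_{i\nu}=G_{is}-\tfrac12\psi_{z_s}\in\mathcal P_{m_\nu}
$$

has the required value at $z_s$. Its values on the rest of $Z_\nu$ lie in $[-\frac34,-2\varepsilon]$.

We merge these $K$ polynomials into one. Fix distinct points $\tau_0,\dots,\tau_{K-1}\in\mathbb R^\ell$. The Taylor polynomials of order $m_\nu$ at the points $\tau_\nu$ of a member of $\mathcal P_m$ can be prescribed freely. Indeed, to prescribe one and annihilate the others, multiply a suitable member of $\mathcal P_{m_\nu}$ by $\prod_{\nu'\ne\nu}l_{\nu'}^{\,m_{\nu'}+1}$. Here $l_{\nu'}$ is affine and vanishes at $\tau_{\nu'}$ but not at $\tau_\nu$. Fix a linear solution operator for this interpolation problem.

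For small $\delta>0$, let $p_i$ be the interpolant of the Taylor polynomials $\varphi_{i\nu}(\delta^{-1/m_\nu}(t-\tau_\nu))$. Put $t_s=\tau_\nu+\delta^{1/m_\nu}z_s$ for $s$ of level $\nu$. The coefficients of $p_i$ are $O(1/\delta)$, so Taylor's formula gives

$$
p_i(t_s)=\varphi_{i\nu}(z_s)+O(\delta^{1/m_\nu}).
$$

Adding constants to the $\varphi_{i\nu}$ changes the $K$ values $p_i(t_{s(i,\nu)})$ through a linear map that tends to the identity as $\delta\to0$. Suitable constants tending to zero therefore make (8) exact. For small $\delta$ the other entries remain in $(-1,0)$. Take $g(x,t)=\sum_ix_ip_i(t)$ and $h=0$ on the index set $\{t_s\}$. ∎

## 5. AN APPLICATION TO CHEBYSHEV APPROXIMATION

Let $f$ be a bounded function on a nonempty bounded set $T\subset\mathbb R^\ell$. Let $a\le b$ be real functions on a subset $T'\subset T$, which may be empty. Consider

$$
\text{(MM)}\qquad\operatorname*{Min}_{p\in\mathcal P_m}\ \sup_T|f-p|\quad\text{s.t.}\quad a\le p\le b\ \text{ on } T'.
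$$

Assume that (MM) is feasible. By compactness in the space of restrictions to $T$, its value $E^*$ is attained at some $p^*$.

The width $w=b-a$ may vanish. Let $\mathcal A$ be the set of $p\in\mathcal P_m$ such that $a-Mw\le p\le b+Mw$ on $T'$ for some $M\ge0$, and let $V(p)$ be the least such $M$. Then $\mathcal A$ is the affine subspace of those $p$ for which $|p-p^*|$ is bounded on $T'$ by a multiple of $w$. It is all of $\mathcal P_m$ if $T'$ is empty or $\inf w>0$.

The first algorithm of Remez starts from any finite sets $X_1\subset T$ and $Y_1\subset T'$, with $X_1\ne\emptyset$. Its step $i$ is as follows.

1. Choose any $p_i\in\mathcal A$ minimizing $\max_{X_i}|f-p|$ subject to $a\le p\le b$ on $Y_i$. Denote the minimum by $E_i$, so that $E_i\le E^*$. Put $e_i=\sup_T|f-p_i|$ and $V_i=V(p_i)$.
2. Add to $X_i$ a point $t_i\in T$ with $|f-p_i|(t_i)-E_i\ge0.9\,(e_i-E_i)$.
3. If $V_i>0$, add to $Y_i$ a point $t_i'\in T'$ with $w(t_i')>0$ at which $p_i$ violates a bound by at least $0.9\,V_i\,w(t_i')$.

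**THEOREM 5.** *All but at most $(Cm/\sqrt\varepsilon)^\ell$ iterates satisfy*

$$
\sup_T|f-p_i|\le(1+\varepsilon)E^*\qquad\text{and}\qquad a-\varepsilon w\le p_i\le b+\varepsilon w\ \text{ on } T'.
$$

*If $T'$ is empty, all but at most $(Cm/\sqrt\varepsilon)^\ell$ iterates satisfy the stopping test $e_i\le(1+\varepsilon)E_i$.*

*Proof.* It suffices to count two kinds of steps: those with $e_i>(1+\varepsilon)E_i$ and $e_i\ge E^*$, and those with $V_i>\varepsilon$. Note that $e_i\ge E^*$ is automatic when $T'$ is empty. By a change of signs, we need only consider steps of the first kind with $p_i(t_i)>f(t_i)$, and steps of the second kind with $p_i(t_i')>b(t_i')$.

*Case I: first kind, $e_i\le30E^*$.* Here $E^*>0$ and $e_i-E_i\ge\varepsilon E^*/2$. Apply Theorem 2 to the polynomials $p_i-p^*-E_i$, with right-hand side $f-p^*$ and constant weight $32E^*$. Its hypotheses hold with $\varepsilon/72$ in place of $\varepsilon$.

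*Case II: second kind, $V_i\le30$.* Here $|p_i-p^*|\le(1+V_i)w$ on $T'$. Apply Theorem 2 at the points $t_i'$ to the polynomials $p_i-p^*$, with right-hand side $b-p^*$ and weight $31w$. Its hypotheses hold with $\varepsilon/35$ in place of $\varepsilon$.

*Case III: the remaining steps.* Treat the two kinds separately. For the first put $q_i=(p_i-p^*)/e_i$ and $\bar w=1$. For the second put $q_i=(p_i-p^*)/V_i$ and $\bar w=w$. In both cases:

- $|q_i|\le\frac{31}{30}\bar w$ at all selected points of that kind;
- $q_i\le\frac1{15}\bar w$ at the earlier ones;
- $q_i\ge\frac{13}{15}\bar w$ at the new one.

Theorem 2 applies with right-hand side $\bar w/15$, weight $2\bar w$, and $0.4$ in place of $\varepsilon$.

Adding the bounds completes the proof. ∎

**Example 1.** Theorem 5 is sharp up to the constant for $\ell\ge2$, $m\ge3$ and $\varepsilon\le\frac14$, even with $T'$ empty. Take $Z$ from Lemma 5 with degree $m-1$ and $\gamma=2\varepsilon$. Write $t^{(1)}$ for the first coordinate of $t$. Let $X_1$ consist of $m+2$ points on a line in the hyperplane $t^{(1)}=R$, with $R$ large. On $T=X_1\cup Z$, let $f$ alternate between $1$ and $-1$ along $X_1$ and vanish on $Z$.

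A polynomial of degree $m$ cannot change sign $m+1$ times on a line. Hence $E_i=E^*=1$ for all $i$. The polynomial

$$
p_z(t)=(1+2\varepsilon)\,(1-\psi_z(t))\,\frac{R-t^{(1)}}{R-z^{(1)}}
$$

vanishes on $X_1$ and equals $1+2\varepsilon$ at $z$. For large $R$ it has modulus at most $1$ on the rest of $Z$. So $p_z$ is a best approximation on $X_i$ as long as $z\notin X_i$, and choosing it adds only $z$. The algorithm can therefore produce at least $((m-1)/(13\sqrt\varepsilon))^\ell$ iterates with error $(1+2\varepsilon)E^*$.

**Example 2.** The problem treated in [2, Example 9] has $m=1$, $T=T'=[0,1]$, $f(t)=t^4$, $a(t)=-t$ and $b(t)=t^2$. Its solution is $p^*=0$, and it has no Kuhn–Tucker multipliers.

Here $w(t)=t+t^2$, and $\mathcal A$ consists of the polynomials $xt$. For $x>0$,

$$
V(xt)=\sup_{0<t\le1}\frac{x-t}{1+t}=x.
$$

The supremum is approached as $t\to0$ and is not attained. Step 3 must therefore select a point $0<t'\le x/10$. The constraint there is non-binding at $p^*$, and it restricts every later slope to at most $t'$. Positive slopes thus fall by a factor of at least ten each time they occur. The method approaches the solution through the non-binding constraints that decide optimality in [2].
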